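\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bn}{\bm{\eta}}
\newcommand{\bx}{\mathbf{x}}

\title{A Short Consistency Proof for\\ Subset Multivariate Collective Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MVCAPA method of Fisch, Eckley and Fearnhead searches a multivariate series for time windows in which an unknown subset of the components departs from its typical behaviour. Their main theorem states that, for changes in mean, it recovers the number and location of these collective anomalies, however many there are and whether they are sparse or dense. We give a short, self-contained proof of this theorem. We first derive one inequality, which compares any group of fitted segments with a group of true anomalies that could replace it. Three applications of the inequality then give the result, and none of them distinguishes between sparse and dense anomalies. The estimator and the assumptions are unchanged. The constants become explicit, the bound on the location error improves by a factor of five, and the failure probability falls from order $n^3e^{-\psi}$ to order $n^2e^{-\psi}$.
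\end{abstract}

\section{Introduction}

This article concerns the accuracy with which collective anomalies can be located in a series $\bx_1,\ldots,\bx_n\in\mathbb{R}^p$. A collective anomaly, or epidemic change, is a time window during which some of the components leave their typical mean. It may be sparse, with a large shift in a few components, or dense, with a small shift in many. Fisch, Eckley and Fearnhead \cite{FEF} introduced MVCAPA, which looks for both kinds at once by maximising a penalised saving. Their Theorem 1 is a finite sample consistency result whose constants do not depend on $n$, $p$ or the number of anomalies.

Earlier analyses of penalised segmentation fall broadly into two groups. The first treats segmentation as Gaussian model selection, and obtains risk bounds from a weighted union bound over all models; see Birg\'e and Massart \cite{BM} and, for changepoints, Lebarbier \cite{Leb}. The second studies individual changes by ruling out local errors in the optimal segmentation. Examples are the univariate results of Wang, Yu and Rinaldo \cite{WYR} and Verzelen et al.\ \cite{VFLR}, the analysis of univariate collective anomalies in \cite{CAPA}, and the reduction of Zheng, Eckley and Fearnhead \cite{ZEF} to regions with at most one change. These changepoint results do not involve choosing a set of components within each segment. Guarantees covering sparse and dense changes also exist for other estimators, such as the aggregated local tests of Pilliat, Carpentier and Verzelen \cite{PCV}.

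The only earlier proof we know of the MVCAPA theorem is that of its authors, which belongs to the second group. The difficulty is that neighbouring segments can carry very different penalties, so that the noise in one can exceed the whole penalty of the next. The proof in \cite{FEF} splits, trims, relabels and merges fitted segments, treating separately the combinations of a sparse or dense fit with a sparse or dense truth. It uses eleven events, sixteen lemmata and seven propositions. (All numbering and comparisons refer to the arXiv version of September 2019.)

The contribution of this article is a proof with two events and a single move: delete some fitted segments and insert some whole true anomalies. The noise in this move is bounded in terms of the exchanged segments only. Moreover, the case distinctions reduce to one observation: a fit which includes a fraction $\rho$ of the affected components of an anomaly pays at least a fraction $\rho$ of the centred penalty for fitting that anomaly.

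Several ingredients are borrowed. The weighted union bound, and the absorption of a Gaussian cross term into a squared distance, are standard in model selection \cite{BM}. The four properties that we verify are those listed in \cite{FEF}, in a different order. Two further ideas have counterparts there: a segment worth fitting must contain a strong signal (their Lemma 16), and a segment spanning several anomalies is badly biased around the gaps between them (their Lemma 22). No result of \cite{FEF} is used. We quote only the usual Gaussian and chi-squared tail bounds.

Section \ref{sec:model} sets out the model and the estimator, and Section \ref{sec:accuracy} states the theorem and compares it with the original. The complete proof follows the references, in Section \ref{sec:supp}.

\section{Model and Inference for Multiple Collective Anomalies}\label{sec:model}

\subsection{Penalised Saving Approach}

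We observe $\bx_t=\bmu(t)+\bn_t$ for $1\le t\le n$, where the $\bn_t$ are independent $N(0,I_p)$ vectors. There are $K\geq 0$ disjoint \emph{true windows} $W_k=\{s_k+1,\ldots,e_k\}$, numbered from left to right. Each has length at least $l\ge1$, the minimum segment length. During $W_k$ the components in a non-empty set $J_k\subseteq\{1,\ldots,p\}$ have mean $\mu_k\neq0$. Let $\theta_k\in\mathbb{R}^p$ equal $\mu_k$ on $J_k$ and $0$ elsewhere. Then
\begin{equation}\label{eq:model}
\bmu(t)=\begin{cases}\theta_k & \text{if } t\in W_k,\\ 0 & \text{if $t$ is \emph{typical}, that is, in no true window.}\end{cases}
\end{equation}

A \emph{segment} is a pair $(I,J)$, where the window $I\subseteq\{1,\ldots,n\}$ is an interval of length at least $l$ and $J$ is a non-empty set of components. As in \cite{FEF}, a \emph{partition} is a set of segments with disjoint windows. It need not cover the series and may be empty. Its penalised saving is
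\begin{equation}\label{eq:saving}
\mathcal{S}(\tau)=\sum_{(I,J)\in\tau}\Big(|I|\sum_{i\in J}\big(\bar{\bx}^{(i)}_I\big)^2-P(|J|)\Big),
\end{equation}
where $\bar{\bx}^{(i)}_I$ is the average of component $i$ over $I$. MVCAPA returns a partition $\hat\tau$ maximising $\mathcal S$. We write its windows, from left to right, as $\{\hat s_k+1,\ldots,\hat e_k\}$ for $1\le k\le\hat K$. This is the criterion analysed in Theorem 1 of \cite{FEF}, which involves neither lags nor point anomalies.

\subsection{Penalties and Signal Strength}

Given a constant $C$ and a parameter $\psi>0$, the penalty of \cite{FEF} is
\begin{equation}\label{eq:penalty}
P(m)=\begin{cases}C\psi+Cm\log p & \text{if } m\le k^*,\\ p+C\psi+C\sqrt{p\psi} & \text{if } m>k^*,\end{cases}
\qquad k^*=\frac{p^{1/2}\psi}{\log p},
\end{equation}
with $k^*=\infty$ when $p=1$. Call $J$ \emph{sparse} if $|J|\le k^*$ and \emph{dense} otherwise. We write $P(|J|)=d(J)+Cw(J)$, where the centring term $d$ and the \emph{weight} $w$ are
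\begin{equation*}
d(J)=\begin{cases}0 & \text{if $J$ is sparse},\\ p & \text{if $J$ is dense},\end{cases}
\qquad
w(J)=\begin{cases}\psi+|J|\log p & \text{if $J$ is sparse},\\ \psi+\sqrt{p\psi} & \text{if $J$ is dense}.\end{cases}
\end{equation*}
In this notation, the signal strength defined in \cite{FEF} is, in both regimes,
\begin{equation*}
\triangle_k^2=\frac{|J_k|\mu_k^2}{w(J_k)}=\frac{\|\theta_k\|^2}{w(J_k)}.
\end{equation*}

\section{Accuracy of the Inferred Number and Locations}\label{sec:accuracy}

The theorem asks that each anomaly, and each gap separating it from a neighbour, be long relative to the inverse of its signal strength.

\begin{Thm}\label{thm:main}
Let $C\ge133$ and let the data follow \eqref{eq:model}. Suppose that, for $k=1,\ldots,K$,
\begin{equation}\label{eq:spacing}
e_k-s_k\ge\frac{40C}{\triangle_k^2},\qquad
s_{k+1}-e_k\ge\frac{40C}{\triangle_k^2}\ \ (k<K),\qquad
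s_k-e_{k-1}\ge\frac{40C}{\triangle_k^2}\ \ (k>1).
\end{equation}
Then MVCAPA with penalty \eqref{eq:penalty} satisfies
\begin{equation*}
\mathbb{P}\left(\hat K=K,\ \ |\hat s_k-s_k|<\frac{2C}{\triangle_k^2}\ \text{ and }\ |\hat e_k-e_k|<\frac{2C}{\triangle_k^2}\ \text{ for all } k\right)>1-15n^2e^{-\psi}.
\end{equation*}
The same holds if $k^*$ is replaced throughout by any threshold of at least $\sqrt{p\psi}/\log p$.
\end{Thm}

This implies Theorem 1 of \cite{FEF}, which has an unspecified global constant $C$, location error $10C/\triangle_k^2$ and failure probability $An^3e^{-\psi}$. We have not tried to optimise the constants.

The last sentence of the theorem is included because \cite{FEF} defines $k^*$ as in \eqref{eq:penalty}, whilst parts of its proof, such as the proof of its Lemma 18, use $k^*\log p=\sqrt{p\psi}$. Theorem \ref{thm:main} covers both readings. Since our proof only ever inserts whole true windows, it also applies unchanged under a maximum segment length, provided that the true windows respect it.

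\section{Supplementary Material}\label{sec:supp}

\subsection{Proofs for the Theorem and Propositions}

\subsubsection{Proof of Theorem \ref{thm:main}}

We assume throughout that $15n^2e^{-\psi}\le1$, as otherwise there is nothing to prove. Then $\psi>2$, so $k^*\ge\sqrt{p\psi}/\log p$ in every case covered by the theorem.

All dense sets carry the same penalty. Enlarging a dense set in $\hat\tau$ to $\{1,\ldots,p\}$ therefore gives a maximiser with the same windows. From now on, segments use only \emph{admissible} sets, meaning the sparse sets and the full set. We call the segments of $\hat\tau$ \emph{fitted}.

Let $J_k^*$ be an admissible set of least weight containing $J_k$. Then $w(J_k^*)\le w(J_k)$, because $J_k$ is either admissible or has the weight of the full set. Define
\begin{equation*}
\lambda(J)=Cw(J),\qquad \lambda_k=\lambda(J_k^*),\qquad u_k=\frac{\lambda_k}{\|\theta_k\|^2}\le\frac{C}{\triangle_k^2}.
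\end{equation*}
Thus $\lambda_k$ is the centred penalty for fitting anomaly $k$, and $u_k$ is the length of time its signal needs to repay that penalty. By \eqref{eq:spacing},
\begin{equation}\label{eq:units}
|W_k|\ge40u_k,\qquad s_{k+1}-e_k\ge20u_k+20u_{k+1}.
\end{equation}

We view $\bx$, $\bmu$ and $\bn$ as $n\times p$ arrays with the Euclidean inner product. Let $\Pi_{I,J}$ replace each entry $(t,i)\in I\times J$ by the average of component $i$ over $I$, and all other entries by $0$. For a partition $\sigma$, let $\Pi_\sigma$, $w(\sigma)$ and $\lambda(\sigma)$ be the sums of $\Pi_{I,J}$, $w(J)$ and $\lambda(J)$ over its segments. Then $\Pi_\sigma$ is an orthogonal projection, and the unpenalised part of \eqref{eq:saving} is $\|\Pi_\sigma\bx\|^2$. Hence
\begin{equation}\label{eq:expand}
\mathcal{S}(\sigma)=\|\Pi_\sigma\bmu\|^2+2\langle\Pi_\sigma\bmu,\bn\rangle+\sum_{(I,J)\in\sigma}\big(\|\Pi_{I,J}\bn\|^2-d(J)\big)-Cw(\sigma).
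\end{equation}
We introduce one event for each of the two random terms:
\begin{align*}
E_1&=\Big\{\big|\,\|\Pi_{I,J}\bn\|^2-d(J)\big|\le5w(J)\ \text{ for all segments }(I,J)\Big\},\\
E_2&=\Big\{\langle\Pi_\sigma\bmu-\Pi_{\sigma'}\bmu,\bn\rangle\le\|\Pi_\sigma\bmu-\Pi_{\sigma'}\bmu\|\sqrt{2w(\sigma)+2w(\sigma')}\ \text{ for all partitions }\sigma,\sigma'\Big\}.
\end{align*}

We need three lemmata, which are proved in Section \ref{sec:lemmata}. The first controls the noise.

\begin{Lemma}\label{lem:event}
The event $E=E_1\cap E_2$ has probability greater than $1-15n^2e^{-\psi}$.
\end{Lemma}

The second expresses the fact that exchanging fitted segments for true anomalies cannot improve $\hat\tau$. It is the only place where $E$ or the optimality of $\hat\tau$ is used.

\begin{Lemma}\label{lem:exchange}
Let $E$ hold. Let $T\subseteq\{1,\ldots,K\}$, and let $\sigma\subseteq\hat\tau$ contain every fitted segment that overlaps some $W_k$ with $k\in T$. Put $f=\Pi_\sigma\bmu$, and let $g$ equal $\bmu$ on $\bigcup_{k\in T}W_k$ and $0$ elsewhere. Then
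\begin{equation*}
\|f-g\|^2+\lambda(\sigma)\le\frac43\sum_{k\in T}\lambda_k+\frac73\langle f,\bmu-g\rangle.
\end{equation*}
\end{Lemma}

The third contains all that we still need to know about the penalty. Write $\rho_k(J)=|J\cap J_k|/|J_k|$, so that the restriction of $\theta_k$ to $J$ has squared norm $\rho_k(J)\|\theta_k\|^2$.

\begin{Lemma}\label{lem:share}
For every admissible $J$ and every $k$, we have $\lambda(J)\ge\rho_k(J)\lambda_k$.
\end{Lemma}

We also use the following inequality, which holds for $a>0$ and $b\ge0$ because its left side is smallest at $v=a\theta/(a+b)$:
\begin{equation}\label{eq:twolevel}
a\|v-\theta\|^2+b\|v\|^2\ge\frac{ab}{a+b}\|\theta\|^2.
\end{equation}

The rest of the argument is deterministic. We show that, given $E$:
\begin{enumerate}[I]
\item Every fitted segment overlaps a true window.
\item No fitted segment overlaps two true windows.
\item Every true window overlaps exactly one fitted segment.
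\item The end points of the fitted segment overlapping $W_k$ differ from those of $W_k$ by less than $2u_k$.
\end{enumerate}
Properties I--III give a bijection between fitted and true windows. It preserves order, as both are families of disjoint intervals. Since $u_k\le C/\triangle_k^2$, Property IV and Lemma \ref{lem:event} then give Theorem \ref{thm:main}. In the four propositions below, $E$ and the assumptions of the theorem are in force.

\subsubsection{Property I}

We first delete one segment and insert nothing.

\begin{Proposition}\label{prop:one}
Every fitted segment $(I,J)$ satisfies $\|\Pi_{I,J}\bmu\|^2\ge\frac34\lambda(J)>0$. In particular, it overlaps a true window.
\end{Proposition}

\noindent\textbf{Proof of Proposition \ref{prop:one}:} With $T=\emptyset$ and $\sigma=\{(I,J)\}$, Lemma \ref{lem:exchange} reads $\|f\|^2+\lambda(J)\le\frac73\langle f,\bmu\rangle=\frac73\|f\|^2$. \qed

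\subsubsection{Property II}

Call a fitted segment a \emph{bridge} if it overlaps at least two true windows. We delete all bridges at once and insert the anomalies which they overlap substantially. The bias of a bridge pays for these insertions, and its own penalty pays for the loss of its small overlaps.

\begin{Proposition}\label{prop:two}
There are no bridges.
\end{Proposition}

\noindent\textbf{Proof of Proposition \ref{prop:two}:} Suppose that there is a bridge. Let $T$ be the set of $k$ such that $|I\cap W_k|\ge2u_k$ for some bridge $(I,J)$. Let $\sigma$ consist of all bridges and all fitted segments overlapping some $W_k$ with $k\in T$. Lemma \ref{lem:exchange} says that
\begin{equation}\label{eq:bridge}
\lambda(\sigma)+\sum_{t=1}^n r(t)\le\frac43\sum_{k\in T}\lambda_k,
\qquad r(t):=\|f(t)-g(t)\|^2-\frac73\langle f(t),\bmu(t)-g(t)\rangle.
\end{equation}
If $t$ lies in no bridge, then $r(t)\ge0$. Indeed, either $f(t)=0$, or $t$ lies in a segment of $\sigma$ whose only true window has its index in $T$, in which case $\bmu(t)=g(t)$.

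Now fix a bridge $(I,J)$. On $I$, the array $f$ takes a constant value $v\in\mathbb{R}^p$, supported on $J$. Put $a_k=|I\cap W_k|$ and $D=\{k:a_k>0\}$. The set $D$ consists of two or more consecutive integers, and $I$ contains the gaps between the corresponding windows. By \eqref{eq:units}, $I$ thus contains at least $20\sum_{k\in D}u_k$ typical times, and $r(t)=\|v\|^2$ at each of them. Therefore
\begin{equation*}
\sum_{t\in I}r(t)\ge\sum_{k\in D}R_k,\qquad R_k:=20u_k\|v\|^2+\sum_{t\in I\cap W_k}r(t).
\end{equation*}
\begin{itemize}
\item If $k\in D\cap T$, then $R_k=20u_k\|v\|^2+a_k\|v-\theta_k\|^2\ge0$. If moreover $a_k\ge2u_k$, then \eqref{eq:twolevel} gives $R_k\ge\frac{2\cdot20}{22}u_k\|\theta_k\|^2=\frac{20}{11}\lambda_k$.

\item If $k\in D\setminus T$, then $a_k<2u_k<|W_k|$. So $k$ is the first or last element of $D$, and there are at most two such $k$. On $I\cap W_k$ we have $r(t)\ge-\frac73\langle v,\theta_k\rangle\ge-\frac73\|v\|z$, where $z^2=\rho_k(J)\|\theta_k\|^2$. Minimising over $\|v\|$ and applying Lemma \ref{lem:share} gives
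\begin{equation*}
R_k\ge u_k\big(20\|v\|^2-5\|v\|z\big)\ge-\frac{5}{16}u_kz^2=-\frac5{16}\rho_k(J)\lambda_k\ge-\frac5{16}\lambda(J).
\end{equation*}
\end{itemize}
Since $2\cdot\frac5{16}<1$, every bridge satisfies
\begin{equation*}
\lambda(J)+\sum_{t\in I}r(t)>\frac{20}{11}\sum_{k:\,a_k\ge2u_k}\lambda_k.
\end{equation*}
Each $k\in T$ appears on the right for at least one bridge. Summing over the bridges shows that the left side of \eqref{eq:bridge} strictly exceeds $\frac{20}{11}\sum_{k\in T}\lambda_k$. This contradicts \eqref{eq:bridge}, whether or not $T$ is empty. \qed

\subsubsection{Property III}

The anomalies can now be treated one at a time.

\begin{Proposition}\label{prop:three}
Each $W_k$ overlaps exactly one fitted segment.
\end{Proposition}

\noindent\textbf{Proof of Proposition \ref{prop:three}:} Apply Lemma \ref{lem:exchange} with $T=\{k\}$ and with $\sigma$ the set of fitted segments overlapping $W_k$. By Proposition \ref{prop:two}, $f$ vanishes on all other true windows, so $\langle f,\bmu-g\rangle=0$ and
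\begin{equation}\label{eq:budget}
\|f-g\|^2+\lambda(\sigma)\le\frac43\lambda_k.
\end{equation}
As $\|g\|^2=|W_k|\,\|\theta_k\|^2\ge40\lambda_k$, the set $\sigma$ is not empty.

Take $(I,J)\in\sigma$, and write $a=|I\cap W_k|$ and $\rho=\rho_k(J)$. Proposition \ref{prop:one} and Lemma \ref{lem:share} give
\begin{equation*}
\rho a\|\theta_k\|^2\ge\frac{\rho a^2\|\theta_k\|^2}{|I|}=\|\Pi_{I,J}\bmu\|^2\ge\frac34\lambda(J)\ge\frac34\rho\lambda_k.
\end{equation*}
Since $\lambda(J)>0$, this forces $\rho>0$, and hence $a\|\theta_k\|^2\ge\frac34\lambda_k$. On the entries $(I\cap W_k)\times(J_k\setminus J)$ we have $f=0$ and $g=\mu_k$. These entries and the term $\lambda(J)$ together contribute
\begin{equation*}
(1-\rho)a\|\theta_k\|^2+\lambda(J)\ge\frac34(1-\rho)\lambda_k+\rho\lambda_k\ge\frac34\lambda_k
\end{equation*}
to the left side of \eqref{eq:budget}. Different segments involve disjoint entries, so two segments would contribute at least $\frac32\lambda_k>\frac43\lambda_k$. \qed

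\subsubsection{Property IV}

The location bound is read off from the same inequality.

\begin{Proposition}\label{prop:four}
If $(I,J)$ is the fitted segment overlapping $W_k$, then each end point of $I$ differs from the corresponding end point of $W_k$ by less than $2u_k$.
\end{Proposition}

\noindent\textbf{Proof of Proposition \ref{prop:four}:} Keep $f$ and $g$ as in \eqref{eq:budget}, and let $v$ be the value of $f$ on $I$. Put $a=|I\cap W_k|$, $b=|I\setminus W_k|$ and $c=|W_k\setminus I|$. Then $\|f-g\|^2=a\|v-\theta_k\|^2+b\|v\|^2+c\|\theta_k\|^2$, so \eqref{eq:twolevel} and \eqref{eq:budget} give
\begin{equation*}
\frac{ab}{a+b}+c\le\frac43u_k.
\end{equation*}
Hence $c<2u_k$, and $a\ge38u_k$ by \eqref{eq:units}. Also $b<2u_k$, as otherwise $ab/(a+b)\ge\frac{38\cdot2}{40}u_k>\frac43u_k$. Because the intervals $I$ and $W_k$ intersect, each end point error is at most $\max(b,c)$. \qed

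\subsection{Proofs for Lemmata}\label{sec:lemmata}

\subsubsection{Proof of Lemma \ref{lem:event}}

We use the Gaussian bound $\mathbb{P}(N(0,1)>\sqrt{2y})\le e^{-y}$ and the bounds of \cite[Lemma 1]{LM},
\begin{equation*}
\mathbb{P}\big(\chi^2_m\ge m+2\sqrt{my}+2y\big)\le e^{-y},\qquad
\mathbb{P}\big(\chi^2_m\le m-2\sqrt{my}\big)\le e^{-y},
\end{equation*}
all valid for $y>0$. Put $\delta=n^2e^{-\psi}\le1/15$. There are at most $n^2$ windows, and $\sum_{J\ne\emptyset}p^{-|J|}=(1+1/p)^p-1\le e-1$. So the sum of $e^{-w(J)}$ over the sparse segments is at most $(e-1)\delta$. Each window has at most one dense segment, so the sum over all segments is at most $e\delta$.

For $E_1$, note that $\|\Pi_{I,J}\bn\|^2\sim\chi^2_{|J|}$. If $J$ is sparse then $|J|\le w(J)$, because $\log p>1$ when $p\ge3$ and $\psi>|J|$ when $p\le2$. Taking $y=w(J)$ shows that the inequality in $E_1$ fails with probability at most $e^{-w(J)}$. If $J$ is dense then $|J|=d(J)=p$, and taking $y=\psi$ shows that it fails with probability at most $2e^{-\psi}$. Thus $\mathbb{P}(E_1^c)\le(e+1)\delta$.

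For $E_2$, fix $\sigma$ and $\sigma'$. The array $\Pi_\sigma\bmu-\Pi_{\sigma'}\bmu$ is deterministic, so the inequality fails with probability at most $e^{-w(\sigma)-w(\sigma')}$. It cannot fail when both partitions are empty. As a partition is a set of segments,
\begin{equation*}
\sum_\sigma e^{-w(\sigma)}\le\prod_{(I,J)}\big(1+e^{-w(J)}\big)\le\exp(e\delta).
\end{equation*}
Hence $\mathbb{P}(E_2^c)\le\exp(2e\delta)-1\le4e\delta$, using $2e\delta\le1$. Finally, $5e+1<15$. \qed

\subsubsection{Proof of Lemma \ref{lem:exchange}}

Let $\sigma'=\{(W_k,J_k^*):k\in T\}$, so that $\Pi_{\sigma'}\bmu=g$ and $\lambda(\sigma')=\sum_{k\in T}\lambda_k$. By the condition on $\sigma$, the set $(\hat\tau\setminus\sigma)\cup\sigma'$ is a partition. Since $\mathcal S$ is additive and $\hat\tau$ is optimal, $\mathcal{S}(\sigma)\ge\mathcal{S}(\sigma')$. By \eqref{eq:expand} and $E_1$,
\begin{equation*}
0\le\|f\|^2-\|g\|^2+2\langle f-g,\bn\rangle-(C-5)w(\sigma)+(C+5)w(\sigma').
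\end{equation*}
As $f$ is an orthogonal projection of $\bmu$, we have $\|f\|^2=\langle f,\bmu\rangle$, and so
\begin{equation*}
\|f\|^2-\|g\|^2=2\langle f,\bmu-g\rangle-\|f-g\|^2.
\end{equation*}
By $E_2$ and the inequality $2yz\le y^2/7+7z^2$,
\begin{equation*}
2\langle f-g,\bn\rangle\le\frac17\|f-g\|^2+14w(\sigma)+14w(\sigma').
\end{equation*}
Combining the three displays gives
\begin{equation*}
\frac67\|f-g\|^2+(C-19)w(\sigma)\le(C+19)w(\sigma')+2\langle f,\bmu-g\rangle.
\end{equation*}
Since $C\ge133$, we have $C-19\ge\frac67C$ and $C+19\le\frac87C$. Multiplying by $\frac76$ gives the claim. \qed

\subsubsection{Proof of Lemma \ref{lem:share}}

If $J$ is the full set, then it contains $J_k$, and $w(J_k^*)\le w(J)$ by the choice of $J_k^*$. Otherwise $J$ is sparse. We have $w(J_k^*)\le w(J_k)\le\psi+|J_k|\log p$, where the last step is an equality for sparse $J_k$ and follows from $|J_k|>k^*\ge\sqrt{p\psi}/\log p$ for dense $J_k$. Multiplying by $\rho_k(J)\le1$ gives
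\begin{equation*}
\rho_k(J)\,w(J_k^*)\le\psi+|J\cap J_k|\log p\le w(J).
\end{equation*}
In both cases $\rho_k(J)\lambda_k\le\lambda(J)$. \qed

\end{document}
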